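# THE SIZE OF MULTIVARIATE STOCHASTIC DOMINANCE CONSTRAINTS IN RISK-AWARE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic dominance constraint on the scalar cost of a Markov decision process (MDP) can be enforced to accuracy $\epsilon$ by $O(1/\epsilon)$ expected utility constraints. For costs in $\mathbb R^d$, it is customary to relax dominance to a chosen family of utilities or risk measures. We determine how large this family must be. For every $d\ge2$, the logarithm of its least size is $\Theta(1/\epsilon)^{d/2}$, with absolute constants. The lower bound holds for arbitrary nonlinear risk-averse functionals. We then treat infinite families. The least error of a family of utilities with Vapnik–Chervonenkis dimension $m$ is of order $m^{-2/d}$, even if the family is tailored to the MDP and the benchmark. These results are sharp quantitative counterparts of the theorems of Johansen and Bronshtein on extremal convex functions. The method also gives the exact order of the error in Blackwell's comparison of experiments by $k$-action decision problems, and in the approximation of convex bodies by Minkowski sums of polytopes with $k$ vertices.

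**Keywords:** Markov decision processes, stochastic dominance constraints, risk measures, multivariate convex order, comparison of experiments.

**AMS Subject Classification:** 90C40, 60E15, 90C34, 52A27, 62B15.

## 1. Introduction.

Take a discounted MDP with a scalar cost $c_0$ and a vector of $d$ further costs $c$. Let $C=\sum_t\gamma^tc(s_t,a_t)$, and let $Y$ be a random benchmark. A policy $\pi$ is acceptable to every risk-averse decision maker when

$$\mathbb E^\pi[u(C)]\le\mathbb E[u(Y)]\quad\text{for all increasing convex }u.\tag{1.1}$$

When $d=1$, it is enough to check the functions $(x-\eta)_+$. Haskell and Jain [13] use this fact to turn the dominance-constrained MDP into a linear program in occupation measures. For $d\ge2$ they observe that no such representation exists, and they propose to impose (1.1) on a chosen collection $\mathcal U$ of utilities [13, Remark 6.12]. Much work on static multivariate dominance proceeds in the same way. This raises a basic question. Can a manageable collection make the relaxed constraint close to the true one?

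The obstruction cited in [13] is that extremal convex functions are dense when $d\ge2$ [4, 15]. This excludes exact representations, but it does not settle the approximate question. Only the nonnegative combinations of members of $\mathcal U$ need to approximate all utilities, and combinations can save a great deal. On an interval, an $\epsilon$-net of the Lipschitz convex functions has $\exp(\Theta(\epsilon^{-1/2}))$ members, yet $O(1/\epsilon)$ constraints suffice.

We prove that this saving disappears as soon as $d=2$. Our contributions are as follows.

- The logarithm of the number of constraints needed for accuracy $\epsilon$ lies between $(K\epsilon)^{-d/2}$ and $(K/\epsilon)^{d/2}$, where $K$ is an absolute constant (Theorem 5.2). The number is thus exponential in $1/\epsilon$ for two costs, and doubly exponential in $d$ at a fixed small accuracy. Nonlinear risk functionals do not help.
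- A family of utilities of Vapnik–Chervonenkis (VC) dimension $m$ has error at least $m^{-2/d}/K$ (Theorem 6.2). One MDP and one benchmark defeat all such families. The same rate holds for every benchmark with a density bounded below on a ball.
- The family of all maxima of $k$ affine functions has error of exact order $k^{-2/d}$ (Theorem 6.5). This gives sharp rates for two classical approximation problems, one in statistics and one in convex geometry.

The proofs rest on one observation. We build a linear test on a small simplex which is positive only if the gradients of $u$ on that simplex fill a ball. Disjoint simplices give disjoint balls. On a line this bounds the sum of the positive test values. In a plane it bounds the sum of their *squares*, so that no utility can concentrate its response on a few simplices.

**Related Literature.** Dominance-constrained optimization was introduced in [5]. Multivariate versions use linear scalarizations [6], classes of utilities [14], or the conditional value-at-risk (CVaR) of scalarizations [17]. Scalarizations are known not to determine the convex order; see [9], and recently [11, 18]. Formulations with coupling variables [1] rest on Strassen's theorem [22], and we compare with them in Section 7.

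The closest results are those of Johansen [15] and Bronshtein [4], and Shephard's theorem [21] that an indecomposable polytope is a limit of Minkowski sums only in a trivial way. Blackwell [2] introduced comparison by $k$-action problems and showed that two actions suffice for two states, which fails for more states [23]. These results give no rates.

Our upper bounds are essentially classical [3, 7, 16], and we prove them only to control the dependence on $d$. The lower bounds are the new part. They do not follow from the metric entropy of convex functions in the usual way: passing to convex hulls by Maurey's lemma [19] loses a factor $\epsilon^2$, which leaves nothing for $d\le4$. We borrow the argument behind Alexandrov's maximum principle [12], local perturbations of a paraboloid as in [3, 7], and the standard examples of order dimension theory [8].

## 2. Preliminaries.

This section fixes the model and defines the error of a relaxation. Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. The letter $K$ denotes an absolute constant, and $K_d$ a constant depending only on $d$. Both may change from line to line.

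### 2.1. Dominance-constrained MDPs.

We consider finite MDPs with a discount factor $\gamma\in(0,1)$ and a given initial distribution. Policies may be randomized and history-dependent. We scale the costs so that $C$ lies in the closed unit ball $\mathbb B\subset\mathbb R^d$. Let $\mathcal P$ be the set of probability measures on $\mathbb B$, and let $\theta^\pi\in\mathcal P$ be the law of $C$ under $\pi$. For a signed measure $\theta$, we write $\theta(u)=\int u\,d\theta$.

Let $\mathcal C$ be the set of convex functions $\mathbb R^d\to\mathbb R$. Let $\mathcal C_1\subset\mathcal C$ consist of those that are 1-Lipschitz and increasing, that is, nondecreasing in each coordinate. We write $\theta\le_{icx}\theta'$ if $\theta(u)\le\theta'(u)$ for all increasing $u\in\mathcal C$. For a benchmark law $\theta^\circ$, the dominance-constrained MDP is

$$\inf_\pi\Big\{\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tc_0(s_t,a_t)\Big]:\ \theta^\pi\le_{icx}\theta^\circ\Big\}.\tag{2.1}$$

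We measure the violation of dominance by

$$\operatorname{viol}(\theta,\theta')=\sup_{u\in\mathcal C_1}\{\theta(u)-\theta'(u)\}.$$

### 2.2. Relaxed constraints.

**Definition 2.1.** A functional $\rho:\mathcal P\to\mathbb R$ is *risk-averse* if $\theta\le_{icx}\theta'$ implies $\rho(\theta)\le\rho(\theta')$. The *gap* of a family $\mathcal R$ of functionals is

$$\operatorname{gap}(\mathcal R)=\sup\{\operatorname{viol}(\theta,\theta'):\ \theta,\theta'\in\mathcal P,\ \rho(\theta)\le\rho(\theta')\ \forall\rho\in\mathcal R\}.$$

For $\mathcal U\subset\mathcal C$, $\operatorname{gap}(\mathcal U)$ is the gap of the functionals $\theta\mapsto\theta(u)$, $u\in\mathcal U$.

Risk aversion says exactly that the constraint $\rho(\theta)\le\rho(\theta^\circ)$ is a valid relaxation for every benchmark. We assume no linearity, convexity or continuity. For increasing convex $u$, both the expectation and the CVaR of $u(C)$ are risk-averse.

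## 3. Local tests of convexity.

This section develops three geometric tools. For a simplex $T$ with centroid $o_T$, let $g_T$ be the signed measure defined by

$$g_T(u)=(\text{average of }u\text{ over the vertices of }T)-u(o_T).$$

It is nonnegative on convex functions and vanishes on affine ones.

For $r\ge2$, fix unit vectors $w_0,\dots,w_r\in\mathbb R^r$ with pairwise inner products $-1/r$. Put

$$\kappa(x)=\max_i\langle w_i,x\rangle,\qquad\Delta_r=\{x:\kappa(x)\le1\}.$$

Then $0\le\kappa(x)\le|x|$. The set $\Delta_r$ is a regular simplex with centroid $0$, inradius $1$ and vertices $-rw_i$. For $T=o_T+t\Delta_r$, our test is

$$\psi_T=g_T-2r\sum_{F\text{ facet of }T}g_F.$$

For convex $u$ we have $\psi_T(u)_+\le g_T(u)$. The test is positive when $u$ is nearly affine on the boundary of $T$ and dips in the middle.

**Lemma 3.1.** *Let $u$ be convex and $\Lambda$-Lipschitz on a convex set $\Omega\subset\mathbb R^r$. Let $\mathcal T$ be a finite family of translates of $t\Delta_r$ in $\Omega$ with disjoint interiors, each with $\psi_T(u)>0$. Let $p_T$ be the slope of the affine function that interpolates $u$ at the vertices of $T$, and put $R_T=g_T(u)/(2rt)$. Then the open balls with centers $p_T$ and radii $R_T$ are disjoint, and*

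$$\sum_{T\in\mathcal T}R_T^{\,r}\le\Lambda^r.$$

*Proof.* Fix $T$, and let $\phi$ be the interpolant minus $u$. Then $\phi$ is concave and nonnegative on $T$, with $\phi(o_T)=g_T(u)$ and $\phi(o_F)=g_F(u)$.

If $x$ lies in a facet $F$, then $o_F=\frac1rx+(1-\frac1r)x'$ for some $x'\in F$. Hence $\phi(x)\le r\,g_F(u)$. Since $\psi_T(u)>0$, we get $\phi<g_T(u)/2$ on the boundary of $T$.

Let $|p-p_T|<R_T$ and put $G(x)=u(x)-\langle p,x\rangle$. On the boundary of $T$ we have $|x-o_T|\le rt$, so

$$G(x)-G(o_T)=g_T(u)-\phi(x)-\langle p-p_T,x-o_T\rangle>0.$$

By convexity, $G>G(o_T)$ everywhere in $\Omega$ outside the interior of $T$. Thus $G$ attains its minimum over $\Omega$, and only in the interior of $T$. It follows that $p$ belongs to no other ball. Also, $p$ is a subgradient of $u$ at an interior point, so $|p|\le\Lambda$. Comparing volumes completes the proof. ∎

Next we bound Lipschitz constants by linear functionals. Let $V$ be a maximal 1-separated subset of the unit sphere of $\mathbb R^d$. Then $|V|\le3^d$. Every unit vector has inner product at least $1/2$ with some $v\in V$, so $\operatorname{conv}V\supset\frac12\mathbb B$. Put

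$$D_v(u)=\tfrac12\big(u(v)+u(-v)\big)-u(0).$$

For $u\in\mathcal C$, let $\tilde u$ be $u$ minus a supporting affine function at $0$.

**Lemma 3.2.** *(i) The function $\tilde u$ is Lipschitz on $\frac14\mathbb B$ with constant $8\max_vD_v(u)$.*

*(ii) Let $z\in\mathbb R^{d-2}$ with $|z|\le1/8$. There is a probability vector $\lambda_z$ on $V$ such that, for every $u\in\mathcal C$, the function $\tilde u$ is $64A_z(u)$-Lipschitz on the disc $\Omega_z=\{(y,z):y\in\mathbb R^2,\ |y|\le1/8\}$. Here*

$$A_z=\sum_v\lambda_z(v)D_v.$$

*Proof.* A convex function with values in $[0,M]$ on a ball of radius $2R$ is $M/R$-Lipschitz on the concentric ball of radius $R$. We have $\tilde u\ge0$ and $\tilde u(v)\le2D_v(u)$, which gives (i).

For (ii), the four points $(\pm\frac14,\pm\frac14,z)$ lie in $\frac12\mathbb B$. Write each as a convex combination of $V$, and let $\lambda_z$ be the average of the four coefficient vectors. The values of $\tilde u$ at these points sum to at most $8A_z(u)$. So $0\le\tilde u\le8A_z(u)$ on the square they span, which contains the disc of radius $1/4$. ∎

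The last tool produces a utility with prescribed dips. Here $\kappa$ acts on the first $r$ coordinates of $\mathbb R^d$.

**Lemma 3.3.** *Let $\xi_1,\dots,\xi_n\in\frac14\mathbb B$ be $h$-separated points with nonnegative coordinates, the first $r$ of which are at least $h$. Let $|o_j-\xi_j|\le h/8$, and define*

$$\varphi_j(x)=\langle\xi_j,x\rangle-\tfrac12|\xi_j|^2+\tfrac h4\kappa(x-o_j),\qquad f=\max_j\varphi_j.$$

*Then $f\in\mathcal C_1$, and $f(x)=\varphi_j(x)$ whenever $|x-\xi_j|\le h/8$.*

*Proof.* The function $f$ is a maximum of affine functions with slopes $\xi_j+\frac h4w_i$. These slopes have nonnegative coordinates and norm at most one.

If $|x-\xi_j|\le h/8$, then $\varphi_j(x)-\frac12|x|^2\ge-h^2/128$. For $i\ne j$ we have $s:=|x-\xi_i|\ge7h/8$, and so

$$\varphi_i(x)-\tfrac12|x|^2\le-\tfrac12s^2+\tfrac h4\big(s+\tfrac h8\big)\le-\tfrac{17}{128}h^2.\qquad∎$$

## 4. A hard MDP.

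We now assemble the tests into an MDP. We use triangles lying in parallel planes, which keeps the constants independent of $d$. Fix an integer $\ell\ge1$ and set

$$q=2^{34},\qquad h=\frac1{16\ell},\qquad t=\frac h{48q},\qquad n=\ell^d.$$

### 4.1. The tests.

By comparison of volumes, the set $\{z\in\mathbb R^{d-2}:z\ge0,\ |z|\le1/8\}$ contains an $h$-separated set $Z$ of $\ell^{d-2}$ points. For $d=2$, $Z$ is a single point. List the points

$$(hi_1,hi_2,z),\qquad1\le i_1,i_2\le\ell,\quad z\in Z,$$

as $\xi_1,\dots,\xi_n$, and let $z(j)$ be the last component of $\xi_j$.

Take $r=2$ and $w_0=e_2$, where $e_1,e_2$ are the first two coordinate vectors. For $a\in[q]=\{1,\dots,q\}$ put

$$o_{ja}=\xi_j+4at\,e_1,\qquad T_{ja}=o_{ja}+t\Delta_2.$$

These triangles have disjoint interiors. The triangle $T_{ja}$ lies in $\Omega_{z(j)}$, within distance $(4q+2)t\le h/8$ of $\xi_j$. Write $g_{ja}$ and $\psi_{ja}$ for its two measures.

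Define a probability vector $\beta$ on $V$ and a signed measure $B$ by

$$\beta(v)=\frac1{2|Z|}\sum_{z\in Z}\lambda_z(v)+\frac1{2|V|},\qquad B=\sum_v\beta(v)D_v.$$

For $u\in\mathcal C$ we then have

$$\frac1{|Z|}\sum_zA_z(u)\le2B(u),\qquad\max_zA_z(u)\le2\cdot3^dB(u).\tag{4.1}$$

Finally, for a word $\sigma\in[q]^n$, put

$$L_{ja}=\frac1{th}\Big(\psi_{ja}-\sum_{b\ne a}g_{jb}\Big)-\frac B8,\qquad L_\sigma=\frac1n\sum_jL_{j\sigma_j}.$$

Thus $L_{ja}$ rewards a dip in $T_{ja}$ and penalizes curvature in the other triangles near $\xi_j$. The next lemma contains the two estimates we need. Write $P_{ja}(u)=\psi_{ja}(u)_+/(th)$.

**Lemma 4.1.** *(i) For all $u\in\mathcal C$ and $z\in Z$,*

$$\sum_{j:z(j)=z}\ \sum_aP_{ja}(u)^2\le\big(2^{12}\ell A_z(u)\big)^2.$$

*(ii) For every $\sigma$ there is an $f_\sigma\in\mathcal C_1$ such that $L_{ja}(f_\sigma)\ge1/8$ if $a=\sigma_j$, and $L_{ja}(f_\sigma)\ge-3/8$ otherwise.*

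*Proof.* (i) Apply Lemma 3.1 to $\tilde u$ on $\Omega_z$, with $\Lambda=64A_z(u)$, and to the triangles with a positive test. The left side is at most $(4\Lambda/h)^2$, which equals the right side.

(ii) Let $f_\sigma$ be given by Lemma 3.3 with $o_j=o_{j\sigma_j}$. On all the triangles near $\xi_j$, it equals an affine function plus $\frac h4\kappa(\cdot-o_j)$. The second term is $th/4$ on the boundary of $T_{j\sigma_j}$ and zero at its centroid. Hence

$$\psi_{j\sigma_j}(f_\sigma)=g_{j\sigma_j}(f_\sigma)=th/4.$$

The function $\kappa$ is linear between the rays at angles $30^\circ$, $150^\circ$ and $270^\circ$. A point $se_1$ is at distance $|s|/2$ from the union of these rays. For $b\ne\sigma_j$, the triangle $T_{jb}-o_j$ has circumradius $2t$ and centroid $se_1$ with $|s|\ge4t$. So $f_\sigma$ is affine on $T_{jb}$, and $\psi_{jb}(f_\sigma)=g_{jb}(f_\sigma)=0$. The claim follows because $B(f_\sigma)\le1$. ∎

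### 4.2. The process.

Each $L_{ja}$ has total mass zero and total variation at most $K\ell^2$. Add an atom at the origin to $\sum_a|L_{ja}|$ to obtain a measure $\omega_j$ whose mass $W\le K\ell^2$ does not depend on $j$. Then $(\omega_j\pm L_{ja})/W$ are probability measures.

The MDP $\mathcal M_\ell$ starts at a uniformly random state $j\in\{1,\dots,n\}$, where the vector cost is zero. Action $a\in[q]$ leads to an absorbing state $x$ drawn from $(\omega_j+L_{ja})/W$. The vector cost at $x$ is $(1-\gamma)x/\gamma$, so that $C=x$. There are at most $K(n+3^d)$ states.

Deterministic policies correspond to words $\sigma\in[q]^n$. With $\theta^\circ=\frac1{nW}\sum_j\omega_j$, their cost laws are

$$\theta^\sigma=\theta^\circ+L_\sigma/W.\tag{4.2}$$

We will use $\theta^\circ$ as a benchmark, and also the reflected laws $\bar\theta^\sigma=\theta^\circ-L_\sigma/W$.

## 5. Finite families of risk constraints.

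### 5.1. The lower bound.

We first find many pairs of a policy and a benchmark such that each policy violates its own benchmark and meets all the others.

**Lemma 5.1.** *There is a set $\Sigma\subset[q]^n$ with $|\Sigma|\ge3^{-d}\exp\big(2n/(q3^d)\big)$ such that*

*(i) $\operatorname{viol}(\theta^\sigma,\bar\theta^\sigma)\ge1/(4W)$ for all $\sigma\in\Sigma$;*

*(ii) $\theta^\sigma\le_{icx}\bar\theta^\tau$ for all distinct $\sigma,\tau\in\Sigma$.*

*Proof.* Since $\theta^\sigma-\bar\theta^\tau=(L_\sigma+L_\tau)/W$, part (i) holds for every word by Lemma 4.1(ii).

Given two words $\sigma,\tau$, let $\delta_z$ be the fraction of the $\ell^2$ indices with $z(j)=z$ at which they agree. Call the words *separated* if

$$\frac1{|Z|}\sum_z\delta_z\lambda_z(v)\le\frac8q\beta(v)\qquad\forall v\in V.\tag{5.1}$$

This relation is symmetric. Summing over $v$ shows that no word is separated from itself.

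Let $\sigma,\tau$ be separated and let $u\in\mathcal C$. If $\sigma_j\ne\tau_j$, then $L_{j\sigma_j}+L_{j\tau_j}$ contains the term $-g_{ja}$ along with each of its two terms $\psi_{ja}$. Its triangle terms therefore have a nonpositive sum at $u$. Using Lemma 4.1(i) and the Cauchy–Schwarz inequality twice,

$$\begin{aligned}\tfrac12(L_\sigma+L_\tau)(u)+\tfrac18B(u)&\le\frac1n\sum_{j:\sigma_j=\tau_j}P_{j\sigma_j}(u)\le\frac{2^{12}}{|Z|}\sum_z\sqrt{\delta_z}\,A_z(u)\\&\le2^{12}\Big(\frac1{|Z|}\sum_z\delta_zA_z(u)\Big)^{1/2}\Big(\frac1{|Z|}\sum_zA_z(u)\Big)^{1/2}.\end{aligned}$$

By (5.1) and (4.1), the last expression is at most $2^{12}\sqrt{16/q}\,B(u)=B(u)/8$. So separated words satisfy (ii).

It remains to count. Fix $\sigma$ and draw $\tau$ uniformly. The left side of (5.1) is $S_v/n$, where

$$S_v=\sum_jI\{\sigma_j=\tau_j\}\lambda_{z(j)}(v).$$

Since $e^x-1\le2x$ on $[0,1]$, independence gives $\mathbb Ee^{S_v}\le\exp(4n\beta(v)/q)$. By Markov's inequality, (5.1) fails at $v$ with probability at most

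$$\exp(-4n\beta(v)/q)\le\exp\big(-2n/(q3^d)\big).$$

Thus at most a fraction $3^d\exp(-2n/(q3^d))$ of all words are not separated from $\sigma$. Any maximal pairwise separated set has the stated size. ∎

We can now state the main theorem.

**Theorem 5.2.** *There is an absolute constant $K$ such that, for all $d\ge2$ and $m\ge1$:*

*(i) every family of at most $2^m$ risk-averse functionals has gap at least $m^{-2/d}/K$;*

*(ii) some family of at most $2^m$ utilities in $\mathcal C_1$ has gap at most $Km^{-2/d}$.*

*Consequently, for $0<\epsilon<1/K$, the least size $N_d(\epsilon)$ of a risk-averse family with gap at most $\epsilon$ satisfies*

$$(K\epsilon)^{-d/2}\le\log_2N_d(\epsilon)\le(K/\epsilon)^{d/2}.$$

*Proof of (i).* Take $\ell=\lceil6q\,m^{1/d}\rceil$. Then $2n/(q3^d)\ge2^{d+1}m$, so $|\Sigma|>2^m$.

Say that $\rho$ *detects* $\sigma$ if $\rho(\theta^\sigma)>\rho(\bar\theta^\sigma)$. If a risk-averse $\rho$ detected two distinct words $\sigma,\tau\in\Sigma$, Lemma 5.1(ii) would give

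$$\rho(\theta^\sigma)>\rho(\bar\theta^\sigma)\ge\rho(\theta^\tau)>\rho(\bar\theta^\tau)\ge\rho(\theta^\sigma).$$

So each functional detects at most one word, and some $\sigma\in\Sigma$ is detected by none. The gap is therefore at least $1/(4W)$, and $W\le Km^{2/d}$. ∎

### 5.2. The upper bound.

Apart from the uniformity in $d$, the next lemma is due to Bronshtein [3] and Dudley [7]. The coding in its proof is that of [16].

**Lemma 5.3.** *Let $0<\eta\le1$, and consider the 1-Lipschitz functions $u\in\mathcal C$ with $u(0)=0$.*

*(i) They can be divided into at most $2^{(K/\eta)^d}$ classes, such that functions in one class differ by at most $4\eta^2$ on $\mathbb B$.*

*(ii) Each is within $\eta^2/4$ on $\mathbb B$ of a maximum of at most $(5/\eta)^d$ affine functions.*

*Proof.* The Moreau envelope $F(y)=\min_x\{u(x)+\frac12|x-y|^2\}$ has a 1-Lipschitz gradient of norm at most one, and $-\frac12\le F(0)\le0$. For $x\in\mathbb B$,

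$$u(x)=\max_{y\in2\mathbb B}\{F(y)-\tfrac12|x-y|^2\},\tag{5.2}$$

the maximum being attained at $y=x+p$ with $p\in\partial u(x)$.

Let $\mathcal N\ni0$ and $\Gamma$ be maximal $\eta$-separated subsets of $2\mathbb B$ and $\mathbb B$. Their sizes are at most $(5/\eta)^d$ and $(3/\eta)^d$. Joining the points of $\mathcal N$ at distance at most $2\eta$ gives a connected graph. Fix a spanning tree rooted at $0$.

(i) At each $y\in\mathcal N$, record $\lfloor F(y)/\eta^2\rfloor$ and a point of $\Gamma$ within $\eta$ of $\nabla F(y)$. There are at most $3\eta^{-2}|\Gamma|$ possible records at the root.

Given the record at a parent, the point of $\Gamma$ at a child lies within $4\eta$ of the parent's, which leaves at most $9^d$ choices. Taylor's formula confines the child's value to an interval of length $9\eta^2$, which leaves at most 10 choices. So there are at most $2^{(K/\eta)^d}$ complete records. Envelopes with the same records differ by at most $4\eta^2$ on $2\mathbb B$, again by Taylor's formula. Now apply (5.2).

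(ii) For $y\in\mathcal N$, put $p_y=\nabla F(y)$ and $x_y=y-p_y$, so that $p_y\in\partial u(x_y)$. Given $x\in\mathbb B$ and $p\in\partial u(x)$, choose $y\in\mathcal N$ within $\eta$ of $x+p$. Then

$$0\le u(x)-u(x_y)-\langle p_y,x-x_y\rangle\le\langle p-p_y,x-x_y\rangle\le\tfrac14|x+p-y|^2\le\tfrac14\eta^2.\qquad∎$$

*Proof of Theorem 5.2(ii).* Put $\eta=Km^{-1/d}$, with $K$ from Lemma 5.3(i). If $\eta>1$ there is nothing to prove, because every gap is at most 2. Otherwise, select one member of $\mathcal C_1$ from each class that contains one. This family has gap at most $8\eta^2$. ∎

## 6. Parametric families of utilities.

The scalar representation by $(x-\eta)_+$ is an infinite family, so a bound on cardinality does not exclude its analogues. We now treat such families. We also allow them to depend on the benchmark.

### 6.1. Families of bounded dimension.

**Definition 6.1.** Consider all pairs $(\theta,\theta')$ of laws in $\mathcal P$ with at most $3^{d+1}$ atoms each. Every $u\in\mathcal U$ determines the set of pairs for which $\theta(u)>\theta'(u)$. The *dimension* of $\mathcal U$ is the VC dimension of this collection of sets.

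A finite family has dimension at most $\log_2|\mathcal U|$. By Theorem 5.2(ii), the rate in the next theorem is therefore sharp.

**Theorem 6.2.** *For all integers $d\ge2$ and $m\ge1$, there are an MDP with at most $K^dm$ states and a finitely supported benchmark $\theta^\circ$ with the following properties.*

*(i) Problem (2.1) is feasible, but every deterministic policy has violation at least $m^{-2/d}/K$.*

*(ii) For every $\mathcal U\subset\mathcal C$ of dimension at most $m$, at least half of the deterministic policies satisfy $\theta^\pi(u)\le\theta^\circ(u)$ for all $u\in\mathcal U$. In particular, $\operatorname{gap}(\mathcal U)\ge m^{-2/d}/K$.*

*(iii) For every such $\mathcal U$ there is an objective, with total cost in $[0,1]$, for which the relaxed problem has value $0$ and Problem (2.1) has value at least $1/4$.*

*Proof.* We use $\mathcal M_\ell$ with $\ell=\lceil K_0m^{1/d}\rceil$, where the absolute constant $K_0$ is chosen below.

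(i) We have $\sum_aL_{ja}(u)\le0$ for $u\in\mathcal C$, so choosing actions uniformly at random is feasible. By (4.2) and Lemma 4.1(ii), every deterministic policy has violation at least $1/(8W)$.

(ii) If $B(u)=0$, then all $P_{ja}(u)$ vanish by Lemma 4.1(i) and (4.1). In that case $L_\sigma(u)\le0$ for every $\sigma$. So assume $B(u)>0$, and put

$$H=2^{13}3^d,\qquad p_{ja}(u)=\frac{P_{ja}(u)}{HB(u)},\qquad\chi_{ja}=2I\{\sigma_j=a\}-1.$$

Lemma 4.1(i), (4.1) and the inequality $\psi_{ja}(u)_+\le g_{ja}(u)$ give

$$\sum_{j,a}p_{ja}(u)^2\le n,\qquad L_\sigma(u)\le B(u)\Big(\frac Hn\sum_{j,a}\chi_{ja}p_{ja}(u)-\frac18\Big).\tag{6.1}$$

Let $\alpha=1/(24H)$. For $1\le i\le\alpha^{-2}$, define the level set

$$S_i(u)=\{(j,a):p_{ja}(u)>i\alpha\}.$$

The pair $(j,a)$ belongs to $S_i(u)$ exactly when the measure $\psi_{ja}/(th)-i\alpha HB$ is positive at $u$. This measure has total mass zero and at most $2\cdot3^d+8\le3^{d+1}$ atoms. Membership is therefore one of the comparisons in Definition 6.1. By Sauer's lemma [20], for each $i$ there are at most $(eqn/m)^m$ different sets $S_i(u)$ with $u\in\mathcal U$.

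Draw $\sigma$ uniformly. For a fixed set $S$, group the terms of $\sum_{(j,a)\in S}\chi_{ja}$ by $j$. This gives $n$ independent variables, each with nonpositive mean and with range of length at most 2. By Hoeffding's inequality, the sum exceeds $\alpha^2n$ with probability at most $e^{-\alpha^4n/2}$. Hence

$$\sum_{(j,a)\in S_i(u)}\chi_{ja}\le\alpha^2n\qquad\text{for all }i\text{ and }u,\tag{6.2}$$

except with probability at most $\alpha^{-2}(eqn/m)^me^{-\alpha^4n/2}$. This probability is at most $1/2$ once $n/m\ge K\alpha^{-8}$. Since $n/m\ge K_0^d$ and $\alpha^{-1}=24\cdot2^{13}3^d$, an absolute choice of $K_0$ suffices.

Suppose that (6.2) holds. Put $\bar p_{ja}=\alpha\sum_iI\{(j,a)\in S_i(u)\}$, so that

$$0\le p_{ja}-\bar p_{ja}\le\alpha+\alpha p_{ja}^2.$$

Only $n$ of the signs $\chi_{ja}$ are positive, so $\sum\chi_{ja}(p_{ja}-\bar p_{ja})\le2\alpha n$. By (6.2), $\sum\chi_{ja}\bar p_{ja}\le\alpha n$. Since $3\alpha H=1/8$, (6.1) gives $L_\sigma(u)\le0$.

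(iii) Fix a word $\sigma$ from (ii), and charge one unit when the first action differs from $\sigma_j$. The relaxed value is zero. If $\pi$ has expected charge $\zeta$, Lemma 4.1(ii) gives

$$W\big(\theta^\pi(f_\sigma)-\theta^\circ(f_\sigma)\big)\ge\tfrac18-\tfrac12\zeta.$$

Feasibility in Problem (2.1) therefore forces $\zeta\ge1/4$. ∎

**Remark 6.3.** Suppose that $\mathcal U$ has $p$ real parameters, and that $u(x)$ is computed from the parameters and $x$ by at most $s$ arithmetic operations and comparisons. A class of sets with $p$ parameters and an $s'$-step membership test of this kind has VC dimension $O(ps')$ [10]. So $\mathcal U$ has dimension $O(3^dps)$, and

$$\operatorname{gap}(\mathcal U)\ge(ps)^{-2/d}/K.$$

The lower bound does not depend on a specially designed benchmark.

**Corollary 6.4.** *Let $\theta^*\in\mathcal P$ have a density bounded below by a positive constant on some ball. There is a constant $K_*$, depending only on $\theta^*$, with the following property. For every $\mathcal U\subset\mathcal C$ of dimension at most $m$, some $\theta\in\mathcal P$ satisfies $\theta(u)\le\theta^*(u)$ for all $u\in\mathcal U$, and $\operatorname{viol}(\theta,\theta^*)\ge m^{-2/d}/K_*$.*

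*Proof.* Translate and dilate the coordinates so that the ball in question is $2\mathbb B$. Take $\sigma$ from Theorem 6.2(ii) for the transformed family. In each term of $L_\sigma$, spread every atom that has a negative coefficient uniformly over a ball centered at that atom. Use radius $t/(16q)$ for the triangle terms and radius $1/4$ for the term $-B/8$. Call the result $L'$.

By Jensen's inequality, $L'(u)\le L_\sigma(u)\le0$ on $\mathcal U$. Near each $\xi_j$, the negative triangle mass is at most $2q/(nth)$, and $f_\sigma$ is an affine function plus an $h/4$-Lipschitz one. Spreading this mass lowers the value at $f_\sigma$ by at most $1/32$ in total. Spreading the mass in $-B/8$ lowers it by at most $1/32$. Thus $L'(f_\sigma)\ge1/16$.

The neighborhoods of different $\xi_j$ are disjoint, so the negative part of $L'$ has density at most $K_d\ell^2$. For a small constant $\eta$ depending only on $\theta^*$, the measure $\theta=\theta^*+\eta\ell^{-2}L'$ is therefore a probability measure with the required properties. ∎

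### 6.2. Piecewise linear utilities.

Let $\mathcal A_k$ be the family of maxima of at most $k$ affine functions. On the line, $\mathcal A_2$ has gap zero. For $d\ge2$ we obtain the exact rate by using full-dimensional simplices.

**Theorem 6.5.** *For all $d\ge2$ and $k\ge1$,*

$$k^{-2/d}/K_d\le\operatorname{gap}(\mathcal A_k)\le Kk^{-2/d}.$$

*The lower bound is witnessed by two finitely supported laws with equal means, and by a utility with at most $K_dk$ affine pieces.*

*Proof.* The upper bound follows from Lemma 5.3(ii) if $k\ge5^d$, and is trivial otherwise.

For the lower bound, put $h=1/(8\sqrt d\,\ell)$, $t=h/(8d)$ and $n=\ell^d$. Let $\xi_j$ range over $h\{1,\dots,\ell\}^d$, and let $T_j=\xi_j+t\Delta_d\subset\frac14\mathbb B$. Define

$$B=\frac1{|V|}\sum_vD_v,\qquad L=\frac1{nth}\sum_j\psi_{T_j}-\frac B8.$$

Lemma 3.3, with $r=d$ and $o_j=\xi_j$, gives an $f\in\mathcal C_1$ with $(d+1)n$ pieces and $\psi_{T_j}(f)=th/4$. Hence $L(f)\ge1/8$.

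Let $u\in\mathcal A_k$. Since $L$ vanishes on affine functions, we may assume $u=\tilde u$. By Lemma 3.2(i), $u$ is Lipschitz on $\frac14\mathbb B$ with constant $\Lambda=8\cdot3^dB(u)$. Consider the indices with $\psi_{T_j}(u)>0$, and let $p_j,R_j$ be the centers and radii from Lemma 3.1.

Let $b_j$ be the slope of a piece of $u$ that is active at $\xi_j$. On the ball of radius $t$ about $\xi_j$, this piece lies below $u$, and hence below the interpolant. At $\xi_j$ it lies below the interpolant by exactly $g_{T_j}(u)$. Therefore

$$|b_j-p_j|\le g_{T_j}(u)/t=2dR_j.$$

Fix a slope $b$ and a number $R>0$. The balls with $b_j=b$ and $R/2<R_j\le R$ are disjoint and lie within distance $(2d+1)R$ of $b$. So there are at most $(4d+2)^d$ of them. Summing over dyadic scales gives

$$\sum_{j:b_j=b}R_j\le2(4d+2)^d\max_{j:b_j=b}R_j.$$

There are at most $k$ slopes. By Hölder's inequality and Lemma 3.1, $\sum_jR_j\le K_dk^{1-1/d}\Lambda$. Since $\psi_{T_j}(u)\le2dtR_j$, we obtain

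$$L(u)\le\Big(K_d\,(k/\ell^d)^{1-1/d}-\frac18\Big)B(u).$$

As $d\ge2$, there is an integer $\ell\le K_dk^{1/d}$ that makes this nonpositive for all $u\in\mathcal A_k$. Write the Jordan decomposition of $L$ as $W(\theta-\theta')$, with $\theta,\theta'\in\mathcal P$ and $W\le K_d\ell^2$. The two laws have equal means, and $\theta(f)-\theta'(f)\ge1/(8W)$. ∎

We record two consequences. Following Blackwell [2], call an experiment $\mathcal E$ *$k$-better* than $\mathcal F$ if its optimal expected payoff is at least that of $\mathcal F$ in every decision problem with at most $k$ actions, under every prior.

**Corollary 6.6.** *Fix $d\ge2$.*

*(i) Consider experiments on $d+1$ states, and finite decision problems with payoffs in $[-1,1]$. The supremum of the advantage of $\mathcal F$ over a $k$-better experiment $\mathcal E$ is of exact order $k^{-2/d}$.*

*(ii) Some polytope in the unit ball of $\mathbb R^{d+1}$, with at most $K_dk$ vertices, has Hausdorff distance at least $k^{-2/d}/K_d$ from every Minkowski sum of polytopes with at most $k$ vertices each. The number of summands is unrestricted.*

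*Proof.* (i) Represent an experiment by the law of its posterior under the uniform prior. Every finitely supported law on the probability simplex whose mean is uniform arises in this way. The optimal payoffs in $k$-action problems are exactly the integrals of maxima of $k$ affine functions against this law.

Payoffs in $[-1,1]$ give $K_d$-Lipschitz functions, so Lemma 5.3(ii) yields the upper bound. For the lower bound, take $\theta,\theta',f$ from Theorem 6.5. Map $\mathbb B$ into the simplex by a similarity of ratio $1/K_d$ that sends their common mean to the uniform distribution. Let $\mathcal F$ and $\mathcal E$ correspond to the images of $\theta$ and $\theta'$. The pieces of $f/K_d$ give the payoffs.

(ii) Take the convex hull of the vectors (slope, intercept) of the pieces of $f$. Its support function at $(x,1)$ is $f(x)$. For any of the Minkowski sums, the support function at $(x,1)$ is a sum $u$ of members of $\mathcal A_k$. Hence $\theta(u)\le\theta'(u)$, and $\sup_{\mathbb B}|f-u|\ge1/(16W)$. This supremum is at most $\sqrt2$ times the Hausdorff distance. ∎

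Part (ii) matches the classical rate for approximation by a single polytope with $k$ vertices. In the plane, by contrast, every convex polygon is a Minkowski sum of triangles and segments.

## 7. Comparison of formulations.

Table 7.1 collects the sizes needed for accuracy $\epsilon$.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Number of utilities or risk functionals | $O(1/\epsilon)$ | $\exp\big(\Theta(1/\epsilon)^{d/2}\big)$ |
| Dimension of a family of utilities | $O(1)$, with no error | $\Theta(1/\epsilon)^{d/2}$ |
| Affine pieces per utility | $2$, with no error | $\Theta_d(\epsilon^{-d/2})$ |

TABLE 7.1. *Size of relaxed dominance constraints.*

These are statements about rates. We have not optimized the absolute constants, which are very large.

The lower bounds do not apply to formulations with auxiliary variables. By Strassen's theorem [22], finitely supported laws satisfy $\theta\le_{icx}\theta^\circ$ exactly when they have a coupling $\lambda$ with

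$$\sum_y\lambda(x,y)(y-x)\ge0\qquad\forall x.$$

This is the basis of the formulation in [1]. For fixed $d$, it describes the feasible policies of the MDP in Theorem 6.2 exactly, with $O(m^2)$ variables and inequalities. Even an approximate description of that set by utilities needs more than $2^m$ inequalities.

The lower bounds also leave room for generating utilities as cuts, after the objective is known, when policies may randomize. For deterministic policies they do not. In Theorem 6.2 no deterministic policy is feasible, but any $2^m$ utility cuts leave at least half of them standing.

## 8. Conclusion.

We have determined the cost of replacing multivariate stochastic dominance by a family of risk constraints. With two or more costs, the best family is, up to constants in the exponent, as large as a net of all Lipschitz convex utilities. Nonlinear risk measures do not reduce this size, and parametric families of utilities obey the corresponding bound in VC dimension. A convex analytic treatment of vector-valued dominance in MDPs should therefore use coupling variables or cuts adapted to the objective. The least size of an approximate formulation with auxiliary variables is not determined here.

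## REFERENCES

[1] B. Armbruster and J. Luedtke. Models and formulations for multivariate dominance-constrained stochastic programs. *IIE Transactions*, 47(1):1–14, 2015.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17(3):393–398, 1976.

[4] E. M. Bronshtein. Extremal convex functions. *Sibirskii Matematicheskii Zhurnal*, 19(1):10–18, 1978.

[5] D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2):548–566, 2003.

[6] D. Dentcheva and A. Ruszczyński. Optimization with multivariate stochastic dominance constraints. *Mathematical Programming*, 117:111–127, 2009.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.

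[8] B. Dushnik and E. W. Miller. Partially ordered sets. *American Journal of Mathematics*, 63(3):600–610, 1941.

[9] J. Elton and T. P. Hill. Fusions of a probability distribution. *Annals of Probability*, 20(1):421–454, 1992.

[10] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[11] O. Guéant. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404, 2026.

[12] C. E. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, 2001.

[13] W. B. Haskell and R. Jain. A convex analytic approach to risk-aware Markov decision processes. *SIAM Journal on Control and Optimization*, 53(3):1569–1598, 2015.

[14] W. B. Haskell, J. G. Shanthikumar, and Z. M. Shen. Optimization with a class of multivariate integral stochastic order constraints. *Annals of Operations Research*, 206:147–162, 2013.

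[15] S. Johansen. The extremal convex functions. *Mathematica Scandinavica*, 34:61–68, 1974.

[16] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[17] N. Noyan and G. Rudolf. Optimization with multivariate conditional value-at-risk constraints. *Operations Research*, 61(4):990–1013, 2013.

[18] I. Pinelis. Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\mathbb R^d$? arXiv:2510.04269, 2025.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

[21] G. C. Shephard. Approximation problems for convex polyhedra. *Mathematika*, 11:9–18, 1964.

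[22] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

[23] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.
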